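\documentclass[11pt,a4paper,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[unicode,hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\numberwithin{equation}{section}

\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Fbar}{\overline{\mathbb{F}}_q}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\fr}{\mathfrak{r}}

\DeclareMathOperator{\Tr}{Tr}
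\DeclareMathOperator{\Nm}{Nm}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\adj}{adj}

\title[Universal Formulas for Normal Bases]
  {Universal Formulas for Normal Bases and a Prime-Power Obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  Let $\theta$ have degree $n\ge2$ over a finite field $\Fq$.  A
  construction of Artin, recently made fast by Giesbrecht, Jamshidpey
  and Schost, finds a normal element of $\Fq(\theta)/\Fq$ by searching
  through $n(n-1)+1$ candidates $(\theta-t)^{-1}$, provided
  $q>n(n-1)$.  We determine how many candidates are needed when each
  may be any integer polynomial in the conjugates of $\theta$, chosen
  independently of $q$ and $\theta$.

  If $n$ is not a prime power, no search is needed: there is a single
  polynomial $f$ such that
  $f(\theta,\theta^q,\ldots,\theta^{q^{n-1}})$ is normal for every $q$
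  and every $\theta$ of degree $n$.  If $n$ is a power of a prime
  $\ell$, the minimum number of candidates is exactly $\varphi(n)+1$,
  and it drops to $\varphi(n)$ when characteristic $\ell$ is excluded.
  Our optimal candidates have division-free straight-line programs of
  size $n^{O(1)}$.  As a consequence, we obtain the exact number of
  zero tests that an algebraic computation tree independent of $q$
  needs in order to construct a normal element.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Let $\E=\Fq(\theta)$ be an extension of degree $n\ge2$ of the field with
$q$ elements, and write $\theta_i=\theta^{q^i}$.  An element
$\beta\in\E$ is \emph{normal} if
$\beta,\beta^q,\ldots,\beta^{q^{n-1}}$ are linearly independent over
$\Fq$.  Such elements exist in every extension, but the usual ways of
producing one involve a search or a case distinction.  We ask whether
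this is necessary.  Is there a formula for a normal element in terms of
$\theta_0,\ldots,\theta_{n-1}$?  If there is none, how short can a list
of formulas be that always contains one?

The classical list comes from Artin's proof of the normal basis theorem
\cite{Art44}; see also Gao \cite[Theorem~3.1.1]{Gao93}.  In the form
used by Giesbrecht, Jamshidpey \& Schost \cite{GJS26}, the candidates
are $\beta_t=(\theta-t)^{-1}$ with $t\in\Fq$, and at most $n(n-1)$ of
them fail.  Their algorithm tests $n(n-1)+1$ candidates at once through
a circulant determinant, in nearly quadratic time, and treats small
fields by a descent that multiplies conjugate resolvents.  Earlier
deterministic algorithms \cite{Len91,AugCam94} use linear algebra and
branch on the ranks they meet.  Randomized algorithms
\cite{GatGie90,GJS21} draw a candidate and test it.  To our knowledge,
the least possible number of candidates, or of tests, has not been
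studied.

To state the question precisely, call a pair $(q,\theta)$ as above an
\emph{instance} of degree $n$, and call a polynomial
$f\in\ZZ[X_0,\ldots,X_{n-1}]$ a \emph{formula}.  Its value at the
instance is $f(\theta_0,\ldots,\theta_{n-1})$.  A list of formulas is
\emph{universal} if at every instance of degree $n$ at least one of its
values is normal.  We write $\nu(n)$ for the least length of a universal
list.

Allowing denominators would change nothing, since a quotient can be
multiplied by the norm of its denominator without affecting normality.
For example, when $t$ is an integer, $\beta_t$ corresponds to the
formula $\prod_{i\ge1}(X_i-t)$, so Artin's construction gives
$n(n-1)+1$ formulas that cover all characteristics greater than
$n(n-1)$.  Independence of $q$, on the other hand, is essential.  For a
fixed $q$ there are finitely many instances, and interpolation yields
one polynomial over $\Fq$ that serves them all.

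Our main result, Theorem~\ref{thm:main}, is that
\[
  \nu(n)=
  \begin{cases}
    \varphi(n)+1 & \text{if $n$ is a prime power},\\
    1 & \text{otherwise},
  \end{cases}
\]
where $\varphi$ is Euler's function.  Thus degrees $5$ and $7$ require
five and seven formulas, while one formula gives a normal element of
every sextic extension of every finite field.  In degree $2$, an optimal
list is $X_0$, $1+X_0-X_1$.  For $n=\ell^e$ the minimum becomes
$\varphi(n)$ if characteristic $\ell$ is excluded, and it is still
$\varphi(n)$ if only one characteristic $p\ne\ell$ has to be covered.

Our optimal lists can be evaluated with $n^{O(1)}$ ring operations.  We
do not try to match the running time of \cite{GJS26}; the resource we
minimize is branching.  An algebraic computation tree that is
independent of $q$ needs exactly $\lceil\log_2\nu(n)\rceil$ zero tests
to construct a normal element (Corollary~\ref{cor:tests}).  Universal
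lists also remain valid for cyclic extensions of arbitrary fields
(Corollary~\ref{cor:fields}).

Counting branchings goes back to Smale's work on root finding
\cite{Sma87}.  Prime powers play a special role there \cite{Vas88}, as
they do in \"Ozaydin's theorem on equivariant maps \cite{Oza87}.  A
related algebraic question, the number of elements needed to generate an
\'etale algebra over a ring, is studied by Shukla \& Williams
\cite{ShuWil19}.  We use none of these results.

The constructions go as follows.  An element is normal when its Lagrange
resolvents at all $n$th roots of unity are nonzero.  If $n$ is a prime
power invertible in $\Fq$, then the number of nonzero resolvents of
$\theta$ at primitive roots lies between $1$ and $\varphi(n)$, and we
give one formula for each possible number.  If $n$ is not a prime power,
we show that any two formulas can be merged into one.  The principle is
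that if a monic polynomial $H$ of degree $d$ has no root in a field,
then the form $v^dH(u/v)$ vanishes there only at $u=v=0$.  This is the
device behind Roquette's principal ideal theorem \cite{Roq73}; see also
\cite{Olb15}.  In our setting each prime factor of $n$ supplies such a
polynomial for use on the others.  The difficulty is that $H$ must have
no root even after roots of unity are adjoined to $\Fq$, and the formula
does not know which field these generate.

For the lower bound we show that $\varphi(n)-1$ resolvents always vanish
together on an irreducible variety on which the cyclic shift acts
faithfully.  The argument counts degrees modulo $\ell$, in the tradition
of the algebraic Borsuk--Ulam theorems of Behrend and Pfister
\cite{Beh39}, \cite[Chapter~4]{Pfi95}.  The last formula is forced by a
reciprocity law that compares characteristic $0$ with characteristic
$\ell$.

Section~\ref{sec:prelim} sets up resolvents of formulas.
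Section~\ref{sec:lists} constructs a universal list of length at most
$n$, and Section~\ref{sec:merge} merges it into one formula when $n$ is
not a prime power.  Section~\ref{sec:lower} proves the lower bounds.
Section~\ref{sec:main} bounds the cost of evaluation and states the main
theorem with its corollaries.

\section{Preliminaries}
\label{sec:prelim}

Let $\R=\ZZ[X_0,\ldots,X_{n-1}]$, with indices modulo $n$, and let
$\sigma$ be the automorphism $X_i\mapsto X_{i+1}$.  Evaluation at an
instance is a ring homomorphism $\R\to\E$ that turns $\sigma$ into the
map $a\mapsto a^q$, which we also call $\sigma$.  Once an instance is
fixed, we use the same letter for a formula and for its value.  We write
$p$ for the characteristic and regard $\E$ as a subfield of $\Fbar$.

For $m\mid n$, let $\R_m$ be the subring of $\R$ fixed by $\sigma^m$.
Its elements take values in $\E_m=\FF_{q^m}$.  For $f\in\R$ we put
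$\Tr_m f=\sum_{j<n/m}\sigma^{mj}(f)\in\R_m$.  Normality in $\E_m$ is
always meant over $\Fq$.  We use two standard facts \cite{Gao93}: the
trace to $\E_m$ of a normal element of $\E$ is normal in $\E_m$, and if
$\gcd(m,m')=1$, the product of normal elements of $\E_m$ and $\E_{m'}$
is normal in $\E_{mm'}$.

Set $\A_m=\R[z]/(z^m-1)$, with $\sigma$ fixing $z$.  The
\emph{resolvent} of $f\in\R_m$ is
\[
  \rho_m(f)=\sum_{i=0}^{m-1}\sigma^i(f)z^i\in\A_m.
\]
At an instance, $u\in\A_m$ becomes an element of $\E[z]/(z^m-1)$.  It is
a unit there exactly when $u(\xi)\ne0$ for all $\xi\in\Fbar$ with
$\xi^m=1$.  By Hensel's criterion \cite[Theorem~2.39]{LidNie97}, which
holds in every characteristic, $f$ is normal in $\E_m$ if and only if
$\rho_m(f)$ is a unit.

We say that $u\in\A_m$ has \emph{weight} $d$ if $\sigma(u)=z^{-d}u$.
Resolvents have weight $1$, weights add under multiplication, and the
substitution $z\mapsto z^a$ multiplies the weight by $a$.  Elements of
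weight $0$ have their coefficients in $\R_1$.  The next lemma isolates
an observation from the descent in \cite[Section~5.1]{GJS26}.

\begin{lemma}[Constant coefficients]
  \label{lem:weight}
  Let $u=\sum_i u_iz^i\in\A_m$ have weight $d$, with $\gcd(d,m)=1$.
  Then $u_0\in\R_m$ and $u=\rho_m(u_0)(z^d)$.  Hence, at any instance,
  $u_0$ is normal in $\E_m$ if and only if $u$ is a unit.
\end{lemma}

\begin{proof}
  The weight condition reads $\sigma(u_i)=u_{i+d}$, so
  $u_{jd}=\sigma^j(u_0)$ for all $j$.  This gives the first two claims.
  The last follows because $z\mapsto z^d$ is a ring automorphism.
\end{proof}

For $u\in\A_m$, let $\det u\in\R$ be the determinant of multiplication
by $u$, which is a circulant determinant.  Let $\adj u\in\A_m$ be the
adjugate given by the Cayley--Hamilton theorem, and put
\[
  D(u)=(\det u)^2,\qquad u^*=\det u\cdot\adj u,
  \qquad\text{so that}\quad uu^*=D(u).
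\]
Both operations are multiplicative and commute with $\sigma$, and
$\det z=\pm1$.  Therefore, if $u$ has weight $d$, then $D(u)\in\R_1$ and
$u^*$ has weight $-d$.  For a formula $f$ we set
$\Delta(f)=D(\rho_n(f))\in\R_1$.  This is the trace Gram determinant of
the conjugates of $f$, and it is nonzero exactly at the instances where
$f$ is normal.

\section{Short universal lists}
\label{sec:lists}

In this section we construct a universal list of length $\varphi(n)+1$
when $n$ is a prime power.  We then deduce a list of length at most $n$
for every $n$.

\subsection{Prime-power degrees}

We sort the instances by the number of nonzero primitive resolvents of
$\theta$.  The idea of forming sums in which only one term survives is
borrowed from the study of set-theoretic intersections \cite{SchVog79}.

\begin{proposition}[A list for prime powers]
  \label{prop:primepower}
  Let $n=\ell^e$ with $\ell$ prime, and let $N=\varphi(n)$.  There are
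  formulas $f_0,\ldots,f_N$ such that $f_0$ is normal at every instance
  with $p=\ell$, and one of $f_1,\ldots,f_N$ is normal at every instance
  with $p\ne\ell$.
\end{proposition}

\begin{proof}
  Put $h=\prod_{j=1}^{n-1}(X_0-X_j)$ and
  $f_0=X_0^{n-1}\prod_{i=1}^{n-1}\sigma^i(h)$.  Euler's identity
  $\sum_i X_i^{n-1}/\sigma^i(h)=1$ gives
  $\rho_n(f_0)(1)=\prod_{i=0}^{n-1}\sigma^i(h)$, which is nonzero at
  every instance.  If $p=\ell$, the only $n$th root of unity is $1$, so
  $f_0$ is normal.

  Let $\Omega=\{a:1\le a<n,\ \ell\nmid a\}$, and for $a\in\Omega$ let
  $a'\in\Omega$ be its inverse modulo $n$.  With $u=\rho_n(X_0)$, define
  $w_1,\ldots,w_N\in\A_n$ by
  \begin{equation}
    \label{eq:wk}
    \sum_{k=1}^N w_kT^{k-1}
    =\sum_{a\in\Omega}u(z^a)^{a'}
      \prod_{\substack{b\in\Omega\\ b>a}}\bigl(1+T\,u(z^b)^n\bigr).
  \end{equation}
  Each $w_k$ has weight $1$.

  For $m\mid n$ with $m>1$, the ring $\A_m$ is free of rank $\ell$ over
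  its subring $\R[z^\ell]$, which we identify with $\A_{m/\ell}$.  Let
  $\Nm\colon\A_m\to\A_{m/\ell}$ be the norm.  It commutes with $\sigma$,
  and $\Nm(z)=(-1)^{\ell-1}z$.  The product
  $\Lambda=\prod_{i<j}(X_i-X_j)$ satisfies
  $\sigma(\Lambda)=(-1)^{n-1}\Lambda=(-1)^{\ell-1}\Lambda$.  Hence the
  recursion
  \[
    w_{k,n}=w_k,\qquad w_{k,m/\ell}=\Lambda\cdot\Nm(w_{k,m})
  \]
  defines elements $w_{k,m}\in\A_m$ of weight $1$.  Let $g_{k,m}$ be the
  constant coefficient of $w_{k,m}$, and set
  \[
    f_k=1+\sum_{m\mid n,\ m>1}
        \bigl(g_{k,m}-\sigma^{m/\ell}(g_{k,m})\bigr),
    \qquad 1\le k\le N.
  \]
  By Lemma~\ref{lem:weight},
  \begin{equation}
    \label{eq:fk}
    \rho_n(f_k)=\frac{z^n-1}{z-1}
      +\sum_{m\mid n,\ m>1}(1-z^{-m/\ell})\,\frac{z^n-1}{z^m-1}\,w_{k,m}.
  \end{equation}

  Now fix an instance with $p\ne\ell$, and let $k$ be the number of
  primitive $n$th roots of unity at which $u$ is nonzero.  If $k=0$,
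  then the cyclotomic polynomial $\sum_{j<\ell}z^{jn/\ell}$ divides
  $\sum_{i<n}\theta_iz^i$.  This gives $\theta_0=\theta_{n/\ell}$, which
  is impossible.  So $1\le k\le N$, and we claim that $f_k$ is normal.

  If $\xi$ has order $n$, exactly $k$ indices $a\in\Omega$ satisfy
  $u(\xi^a)\ne0$.  Only the least of them contributes to the coefficient
  of $T^{k-1}$ in~\eqref{eq:wk} at $z=\xi$, and it contributes a single
  product of nonzero factors.  Thus $w_k(\xi)\ne0$.  We have
  $\Nm(w)(\xi)=\prod_{y^\ell=\xi}w(y)$, and if $\xi$ has order
  $m/\ell>1$ then all these $y$ have order $m$.  By induction,
  $w_{k,m}$ is nonzero at every root of unity of order $m$, for each
  divisor $m>1$ of $n$.

  Finally, evaluate~\eqref{eq:fk} at an $n$th root of unity $\xi$.  For
  $\xi=1$ the result is $n$.  For $\xi$ of order $m>1$, only the term of
  index $m$ survives, and it equals
  $(1-\xi^{-m/\ell})(n/m)\,w_{k,m}(\xi)$.  All these values are nonzero.
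\end{proof}

\subsection{Arbitrary degrees}

We write $m\,\|\,n$ when $m>1$ is a prime power dividing $n$ and
$\gcd(m,n/m)=1$.  To reach the subfield $\E_m$, we apply the descent of
\cite[Section~5.1]{GJS26} to formulas.

\begin{proposition}[A list for every degree]
  \label{prop:anydegree}
  For every $n\ge2$ there is a universal list of length
  $\prod_{m\|n}(\varphi(m)+1)\le n$.
\end{proposition}

\begin{proof}
  Fix $m\,\|\,n$ and put $m'=n/m$.  For each formula $f$ of the list of
  Proposition~\ref{prop:primepower} in degree $m$, set
  \[
    \beta=f(X_0,X_{m'},\ldots,X_{(m-1)m'}),\qquad
    u=\sum_{i=0}^{m-1}\sigma^{m'i}(\beta)z^i,\qquad
    v=\prod_{j=0}^{m'-1}\sigma^{mj}(u)\in\A_m.
  \]
  Then $\sigma^m(v)=v$ and $\sigma^{m'}(v)=z^{-m'}v$.  As
  $\gcd(m,m')=1$, it follows that $v$ has weight $1$.

  If $(q,\theta)$ is an instance of degree $n$, then $(q^{m'},\theta)$
  is an instance of degree $m$.  So for some $f$ the element $\beta$ is
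  normal over $\FF_{q^{m'}}$.  For this $f$, both $u$ and $v$ are units,
  and the constant coefficient of $v$ is normal in $\E_m$.  We thus have
  $\varphi(m)+1$ formulas in $\R_m$, one of which is always normal in
  $\E_m$.  The products with one factor for each $m\,\|\,n$ form a
  universal list.
\end{proof}

\section{Merging two formulas into one}
\label{sec:merge}

This section is devoted to the following statement.

\begin{theorem}[Merging]
  \label{thm:merge}
  Suppose that $n$ is not a prime power.  For any formulas $f$ and $g$,
  there is a formula $f\vee g$ that is normal at every instance where at
  least one of $f$ and $g$ is normal.
\end{theorem}

We work with one prime power $m=\ell^e\,\|\,n$ at a time.  By hypothesis
we can choose a prime $r\ne\ell$ dividing $n$.  Put
\[
  \gamma=\Tr_m g,\qquad \delta=\Tr_r g,\qquad
  u=\rho_m(\Tr_m f),\qquad v=\Delta(g)\,\rho_m(\gamma).
\]
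Both $u$ and $v$ have weight $1$.  An instance at which $f$ or $g$ is
normal is of one of two types.
\begin{enumerate}[label=(\Roman*),leftmargin=3em]
\item The formula $g$ is not normal.  Then $u$ is a unit and $v=0$.
\item The formula $g$ is normal.  Then $v$ is a unit, $\gamma$ is normal
  in $\E_m$, and $\delta$ is normal in $\E_r$.
\end{enumerate}
We shall construct $w\in\A_m$, of weight prime to $\ell$, that is a unit
at instances of both types.  By Lemma~\ref{lem:weight} its constant
coefficient $h_m$ is then normal in $\E_m$, so
$f\vee g=\prod_{m\|n}h_m$ satisfies the theorem.  The three subsections
treat the cases $r>\ell$, $2<r<\ell$ and $2=r<\ell$.

\subsection{A larger auxiliary prime}

Let $H=\sum_iH_iT^i\in\R_1[T]$ be monic of degree $d$ prime to $\ell$,
and let $d'$ be an inverse of $d$ modulo $m$.  For $x,y\in\A_m$ of
weight $1$, let $H\langle x,y\rangle$ be the result of substituting
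$z^{d'}$ for $z$ in $\sum_iH_ix^iy^{d-i}$.  It has weight $1$.

\begin{lemma}[Polynomials without roots]
  \label{lem:gate}
  The element $H\langle x,y\rangle$ is a unit at an instance in either
  of the following situations:
  \begin{enumerate}[label=\textup{(\alph*)},leftmargin=3em]
  \item $x$ is a unit and $y=0$;
  \item $y$ is a unit and $H$ has no root in $\FF_{q^{\varphi(m)}}$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  The substitution preserves units, so we may ignore it.  In (a) the
  element is $x^d$.  In (b) it is $y^dH(x/y)$.  The quotient $x/y$ is
  fixed by $\sigma$, so its coefficients are in $\Fq$.  Every $m$th root
  of unity $\xi$ lies in $\FF_{q^{\varphi(m)}}$, hence so does
  $(x/y)(\xi)$, and $H$ does not vanish there.
\end{proof}

If $r>\ell$, take $H=\prod_{i<r}(T-\sigma^i(\delta))$ and
$w=H\langle u,v\rangle$.  At an instance of type (II), $H$ is
irreducible of degree $r$ over $\Fq$, and $r$ does not divide
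$\varphi(m)=\ell^{e-1}(\ell-1)$.  So parts (a) and (b) of
Lemma~\ref{lem:gate} cover types (I) and (II), respectively.

\subsection{A smaller odd auxiliary prime}

Suppose that $2<r<\ell$.  Now $\delta$ may lie in the field generated by
the $m$th roots of unity.  We escape from that field by climbing a
Kummer tower if $p\ne r$, and the Artin--Schreier tower used by Adleman
\& Lenstra \cite{AdlLen86} if $p=r$.  Let $k\ge1$ be least such that
$r^k\nmid\varphi(m)$.  Note that $r^k\le r\varphi(m)\le n$.

\begin{lemma}[Two towers]
  \label{lem:towers}
  There are monic polynomials $P,Q\in\R_1[T]$, of degrees $(r-1)r^k$ and
  $r^k$, with the following property.  At an instance where $\delta$ is
  normal in $\E_r$, the polynomial $P$ has no root in
  $\FF_{q^{\varphi(m)}}$ if $p\ne r$, and $Q$ has no root there if
  $p=r$.
\end{lemma}

\begin{proof}
  It suffices to arrange that each root has degree divisible by $r^k$
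  over $\Fq$.

  Let $y=\rho_r(\delta)\in\A_r$.  Then $y^r$ has weight $0$, so
  \[
    P(T)=\Res_z\bigl(1+z+\cdots+z^{r-1},\ T^{r^k}-y^r\bigr)
  \]
  is a monic polynomial of degree $(r-1)r^k$ over $\R_1$.  Suppose that
  $p\ne r$.  Then $P$ is the product of the binomials $T^{r^k}-y(\xi)^r$
  over the primitive $r$th roots of unity $\xi$.  These $\xi$ lie in
  $\FF_{q_1}$, where $q_1=q^{r-1}$.  We have $y(\xi)\ne0$ and
  $y(\xi)^{q_1}=\xi^{-(r-1)}y(\xi)=\xi\,y(\xi)$.  Thus $a=y(\xi)^r$
  belongs to $\FF_{q_1}$ and satisfies $a^{(q_1-1)/r}=\xi\ne1$, so it is
  not an $r$th power in $\FF_{q_1}$.  Since $r$ is odd, $T^{r^k}-a$ is
  irreducible over $\FF_{q_1}$ \cite[Chapter~VI, Theorem~9.1]{Lan02}.
  The degree of each of its roots over $\Fq$ is therefore a multiple of
  $r^k$.

  To define $Q$, put
  \[
    b=\sum_{i=0}^{r-1}i\,\sigma^i(\delta),\qquad
    c_1=\sum_{i=0}^{r-1}\sigma^i(\delta),\qquad
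    a_1=\prod_{i=0}^{r-1}\sigma^i(b).
  \]
  Then $a_1,c_1\in\R_1$.  Adjoin $Y_1,\ldots,Y_k$ to $\R_1$ in turn,
  according to the rules
  \[
    Y_j^r-c_j^{r-1}Y_j=a_j,\qquad c_{j+1}=c_j^2,\qquad
    a_{j+1}=a_jc_jY_j^{r-1}.
  \]
  This gives a free $\R_1$-algebra of rank $r^k$.  Let $Q$ be the
  characteristic polynomial of $Y_k$ in it.

  Suppose that $p=r$.  Since $\delta$ is normal, $c_1\ne0$.  In terms of
  $x_j=Y_j/c_j$ and $\alpha_j=a_j/c_j^r$, the rules become
  \[
    x_j^r-x_j=\alpha_j,\qquad \alpha_{j+1}=\alpha_jx_j^{r-1}.
  \]
  We have $\sigma(b)=b-c_1$, so the conjugates of $b/c_1$ are its
  translates by $\FF_r$, and its minimal polynomial over $\Fq$ is
  $T^r-T-\alpha_1$.  Over a finite field of characteristic $r$, the
  polynomial $T^r-T-\alpha$ is irreducible exactly when $\alpha$ has
  nonzero absolute trace \cite[Corollary~3.79]{LidNie97}.  If the $j$th
  step is a field extension, the relative trace of $\alpha_{j+1}$ is
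  $\alpha_j\sum_{i\in\FF_r}(x_j+i)^{r-1}=-\alpha_j$, so the next step is
  a field extension too.  The whole algebra is therefore the field of
  degree $r^k$ over $\Fq$.  The element $Y_k$ lies outside its subfield
  of degree $r^{k-1}$, and so $Q$ is irreducible.
\end{proof}

Both degrees are prime to $\ell$, because $r<\ell$.  A formula cannot
test the characteristic, but multiplication by $r$ has the same effect.
We take
\[
  w=P\bigl\langle\,Q\langle u,v\rangle,\ rv\,\bigr\rangle.
\]
At an instance of type (I), Lemma~\ref{lem:gate}(a) applies twice.  At
one of type (II) with $p=r$, the first argument is a unit by
Lemma~\ref{lem:gate}(b) and the second is zero, so (a) applies.  At one
of type (II) with $p\ne r$, the second argument is a unit, so (b)
applies.

\subsection{The auxiliary prime 2}

Finally let $r=2$, so that $m$ is odd.  The Kummer tower is of no use
here: when $q\equiv3\bmod4$, every binomial $T^{2^k}-a$ over $\Fq$ has a
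root in $\FF_{q^2}$.  We therefore keep the quadratic polynomial
\[
  T^2-tT+b=(T-\delta)(T-\sigma(\delta))\in\R_1[T],
\]
and modify $u$ and $v$ so that their ratio avoids its roots.

Write $\bar x=x(z^{-1})$ for $x\in\A_m$.  Put $c_1=D(u)$ and $c_2=D(v)$,
and let $e_j\in\R_1$ be the $j$th elementary symmetric function of
$\gamma,\sigma(\gamma),\ldots,\sigma^{m-1}(\gamma)$.  Define
\[
  \lambda_1=\sum_{\substack{0\le j\le m\\ j\text{ even}}}
     e_j\,b^{j/2}c_1^{m-j-1}c_2^{\,j},
  \qquad
  \lambda_2=\sum_{\substack{0\le j\le m\\ j\text{ odd}}}
     e_j\,b^{(j-1)/2}c_1^{m-j}c_2^{\,j-1}.
\]
All exponents are nonnegative because $m$ is odd, so
$\lambda_1,\lambda_2\in\R_1$.  With $A=\lambda_1c_1$ and
$B=\lambda_2c_2$, the product $\prod_{i<m}(c_1+Yc_2\sigma^i(\gamma))$ is
congruent to $A+BY$ modulo $Y^2-b$.  Multiplying this congruence by its
image under $Y\mapsto-Y$ gives
\begin{equation}
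  \label{eq:AB}
  A^2-bB^2=\prod_{i=0}^{m-1}\bigl(c_1^2-b\,c_2^2\,\sigma^i(\gamma)^2\bigr).
\end{equation}
Now set
\[
  U=\lambda_1\,u\,\overline{u^*},\qquad
  V=\lambda_2\,v\,\overline{v^*},\qquad
  w=U^2-tUV+bV^2.
\]
Then $U$ and $V$ have weight $2$, and $w$ has weight $4$, which is prime
to $\ell$.  Moreover $U\bar U=A^2$ and $V\bar V=B^2$.  Up to a scalar,
$U$ is the quotient $u/\bar u$, a standard way of obtaining self-dual
normal bases in odd degree; see \cite{BayLen90} for such bases.

\begin{lemma}[Quadratic merging]
  \label{lem:quadratic}
  The element $w$ is a unit at every instance of type \textup{(I)} or
  \textup{(II)}.
\end{lemma}

\begin{proof}
  In type (I) we have $V=0$, $c_2=0$ and $A=c_1^m\ne0$, so $w=U^2$ is a
  unit.

  In type (II), $b$ and $c_2$ are nonzero.  Also $\gamma^2\notin\Fq$,
  since $\gamma$ has degree $m\ge3$.  By~\eqref{eq:AB}, $A^2\ne bB^2$.
  If $B=0$, then $\lambda_2=0$ and $A\ne0$, and again $w=U^2$ is a unit.

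  Assume that $B\ne0$.  Then $V$ is a unit, $x=U/V$ has coefficients in
  $\Fq$, and $x\bar x=(A/B)^2$.  Suppose that $w(\xi)=0$ for some $m$th
  root of unity $\xi$.  Then $x(\xi)$ is $\delta$ or $\delta^q$.  As
  $x(\xi)\in\Fq(\xi)$, the degree of $\xi$ over $\Fq$ is even, say $2d$.
  The order of $\xi$ is a power of an odd prime, and $-1$ is the only
  unit of order $2$ modulo such a number.  Hence $\xi^{q^d}=\xi^{-1}$,
  and
  \[
    (A/B)^2=x(\xi)\,x(\xi^{-1})=x(\xi)^{1+q^d}.
  \]
  If $d$ is odd, the right-hand side is $b$, contrary to $A^2\ne bB^2$.
  If $d$ is even, it is $x(\xi)^2$, so $x(\xi)=\pm A/B$ lies in $\Fq$,
  contrary to $\delta\notin\Fq$.
\end{proof}

This completes the proof of Theorem~\ref{thm:merge}.

\section{Lower bounds for prime-power degrees}
\label{sec:lower}

Throughout this section $n=\ell^e$, $N=\varphi(n)$ and
$\tau=\sigma^{n/\ell}$.  We work in polynomial rings
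$\OO[X]=\OO[X_0,\ldots,X_{n-1}]$, where $\OO$ is a domain containing a
root of unity $\zeta$ of order $n$, and $\sigma$ acts trivially on
$\OO$.  The locus fixed by $\tau$ is defined by the prime ideal
\[
  I=(X_i-X_{i+n/\ell}:0\le i<n),
\]
which has height $N$.  An ideal or a variety is \emph{stable} if
$\sigma$ maps it to itself.  A function $s$ is \emph{semi-invariant} if
$\sigma(s)=\zeta^{-1}s$.  For every formula $f$, the polynomial
$\rho_n(f)(\zeta)$ is semi-invariant.

\subsection{From stable primes to instances}

A common zero of several resolvents need not be an instance, since
Frobenius has to permute its coordinates cyclically.  We obtain
instances from the following consequence of Chebotarev's theorem for
schemes \cite[Theorem~7]{Ser65}.

\begin{fact}
  \label{fact:cheb}
  Let $C$ be a domain of positive dimension, finitely generated over
  $\ZZ$, and let $\sigma$ be an automorphism of $C$ of finite order.
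  There are a maximal ideal $\mathfrak m$ of $C$ and a power $q$ of the
  characteristic of the finite field $C/\mathfrak m$ such that
  $\sigma(c)\equiv c^q\bmod\mathfrak m$ for all $c\in C$.
\end{fact}

The next lemma holds for every $n\ge2$.

\begin{lemma}[Specialization]
  \label{lem:special}
  Let $C$ be a domain finitely generated over $\ZZ$, with an
  automorphism $\sigma$ such that $\sigma^n=1$.  Suppose that $x\in C$
  has $n$ distinct conjugates $\sigma^i(x)$.  Then there are an instance
  $(q,\theta)$ of degree $n$ and a homomorphism $C\to\Fbar$ that sends
  $\sigma^i(x)$ to $\theta_i$ for all $i$.
\end{lemma}

\begin{proof}
  Invert the differences of the conjugates of $x$, and adjoin an
  indeterminate fixed by $\sigma$ to make the dimension positive.  Apply
  Fact~\ref{fact:cheb}, and let $\theta$ be the residue of $x$.  The
  elements $\theta^{q^i}$ with $0\le i<n$ are distinct, and
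  $\theta^{q^n}=\theta$.
\end{proof}

\begin{lemma}[Failure criterion]
  \label{lem:failure}
  Let $\OO$ be $\ZZ[\zeta]$, or $\FF_p(\zeta)$ with $p\ne\ell$, and let
  $f_1,\ldots,f_k$ be formulas.  Suppose that a stable prime
  $\fq\not\supseteq I$ of $\OO[X]$ contains, for each $j$, one of
  $\rho_n(f_j)(\zeta)$ and $\rho_n(f_j)(1)$.  Then there is an instance
  at which no $f_j$ is normal.  If $\OO=\FF_p(\zeta)$, it has
  characteristic $p$.
\end{lemma}

\begin{proof}
  Let $C=\OO[X]/\fq$.  If $X_i=X_j$ in $C$ with $i\ne j$, then
  $\sigma^{j-i}$ acts trivially on $C$.  So does $\tau$, which lies in
  every nontrivial subgroup of $\langle\sigma\rangle$, and this would
  give $I\subseteq\fq$.  Hence Lemma~\ref{lem:special} applies to
  $x=X_0$.  At the resulting instance, each $\rho_n(f_j)$ vanishes at
  $1$ or at the image of $\zeta$.
\end{proof}

\subsection{Common zeros of semi-invariants}

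For a one-dimensional Noetherian local domain $S$, the order of a
nonzero $a\in S$ is $\ord_S(a)=\operatorname{length}(S/aS)$.  It extends
to a homomorphism on the multiplicative group of the fraction field
\cite[Section~1.2]{Ful98}.  We write $\ord_W$ or $\ord_\fr$ when $S$ is
the local ring along a subvariety $W$ or at a prime $\fr$.  Varieties
are reduced and irreducible, though not necessarily geometrically so.
The following is a case of \cite[Lemma~A.3]{Ful98}.

\begin{fact}
  \label{fact:ord}
  Let $S\subseteq S'$ be a finite extension of one-dimensional
  Noetherian local domains with the same residue field, and let $d$ be
  the degree of the extension of fraction fields.  Then
  $\ord_{S'}(a)=d\,\ord_S(a)$ for every nonzero $a$ in the fraction
  field of $S$.
\end{fact}

Suppose that $\tau$ acts with order $\ell$ on a variety $V$ over a field
of characteristic different from $\ell$, and acts trivially on a
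subvariety $W$ of codimension one.  Let $S'$ be the local ring along $W$
and $S$ its ring of invariants.  Averaging over $\tau$ shows that they
have the same residue field.  So Fact~\ref{fact:ord} gives
\begin{equation}
  \label{eq:ramified}
  \ord_W(\phi)\equiv0\pmod\ell
  \quad\text{for every $\tau$-invariant rational function $\phi\ne0$ on $V$.}
\end{equation}

\begin{proposition}[A stable prime]
  \label{prop:stable}
  Let $\K$ be a field containing a root of unity $\zeta$ of order $n$,
  and let $s_1,\ldots,s_{N-1}\in\K[X]$ be semi-invariant.  There is a
  stable prime $\fq\subset I$ of height $N-1$ that contains
  $s_1,\ldots,s_{N-1}$ and has the following property: for every nonzero
  semi-invariant $\phi$ in the fraction field of $\K[X]/\fq$, the
  integer $\ord_{I/\fq}(\phi)$ is prime to $\ell$.
\end{proposition}

\begin{proof}
  We first pass to coordinates on which $\sigma$ acts by one scalar.
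  The forms $Y_a=\sum_i\zeta^{ai}X_i$, for $0\le a<n$, are coordinates
  with $\sigma(Y_a)=\zeta^{-a}Y_a$.  The ideal $I$ is generated by those
  with $a\in\Omega=\{a:\ell\nmid a\}$.  Let $\LL$ be the field generated
  over $\K$ by the others.  Introduce indeterminates $Z_a$ for
  $a\in\Omega$, and consider
  \[
    \K[X]\subseteq\LL[Y_a:a\in\Omega]\subseteq\LL[Z_a:a\in\Omega],
    \qquad Y_a=Z_a^{\,a}.
  \]
  The first extension is a localization and the second is finite.
  Extend $\sigma$ by $\sigma(Z_a)=\zeta^{-1}Z_a$.  Then $\sigma$ acts
  semilinearly on the affine space $\mathbb A^N_\LL$ with coordinates
  $Z_a$, and on its projective closure, preserving degrees of
  subvarieties.  The automorphism $\tau$ fixes $\LL$ and multiplies
  every $Z_a$ by the same root of unity of order $\ell$.  In particular
  it acts trivially on the hyperplane at infinity, and all monomials of
  a semi-invariant polynomial have degree congruent to $1$ modulo
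  $\ell$.

  \smallskip
  \emph{Claim.}  Let $V\subseteq\mathbb A^N_\LL$ be a stable closed
  subvariety of positive dimension and of degree prime to $\ell$.  Let
  $s$ be a semi-invariant polynomial that is nonzero on $V$.  Then
  $V\cap\{s=0\}$ has a stable irreducible component $W$ such that
  $\ord_W(s)\deg W$ is prime to $\ell$.

  \smallskip
  To see this, let $d\equiv1\bmod\ell$ be the degree of $s$, and let
  $s^h$ be its homogenization.  By B\'ezout's theorem, the divisor of
  $s^h$ on the projective closure of $V$ has degree $d\deg V$, which is
  prime to $\ell$.  Along a component at infinity, the divisor has a
  local equation $s^h/Z_a^d$ for some $a\in\Omega$, and this function is
  $\tau$-invariant.  Since $V$ has positive dimension, $\tau$ acts on it
  with order $\ell$.  By~\eqref{eq:ramified}, every component at
  infinity therefore has multiplicity divisible by $\ell$.  The
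  components that are not stable fall into $\sigma$-orbits of size
  divisible by $\ell$, and degree and multiplicity are constant on each
  orbit.  Hence the contribution of some stable affine component is
  prime to $\ell$, as claimed.

  Start from $\mathbb A^N_\LL$ and apply the claim $N-1$ times.  At step
  $j$, use $s_j$ if it is nonzero on the current variety, and otherwise
  use any coordinate $Z_a$ that is nonzero on it.  This produces a
  stable curve $V$, of degree prime to $\ell$, on which all the $s_j$
  vanish.

  Apply the claim once more, with a coordinate $Z_a$ that is nonzero on
  $V$.  We obtain a stable closed point $W$ for which both $\deg W$ and
  $\ord_W(Z_a)$ are prime to $\ell$.  On the residue field of $W$, the
  $\LL$-automorphism $\tau$ has order dividing both $\ell$ and $\deg W$,
  so it is trivial.  All coordinates thus vanish at $W$, and $W$ is the
  origin.  If $\phi$ is any nonzero semi-invariant rational function on
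  $V$, then $\phi/Z_a$ is invariant.  So $\ord_W(\phi)$ is prime to
  $\ell$ by~\eqref{eq:ramified}.

  Let $\fq$ consist of the elements of $\K[X]$ that vanish on $V$.  It
  is a stable prime containing the $s_j$.  It has height $N-1$, since
  the second extension above is finite, and it lies in $I$, since $V$
  passes through the origin.  The origin is the only point above $I$.
  Hence the local ring of $V$ at $W$ is finite over
  $(\K[X]/\fq)_{I/\fq}$, and both rings have residue field $\LL$.  By
  Fact~\ref{fact:ord}, $\ord_W(\phi)$ is a multiple of
  $\ord_{I/\fq}(\phi)$, which proves the last assertion.
\end{proof}

\begin{corollary}[One characteristic]
  \label{cor:tame}
  For every prime $p\ne\ell$ and every list of $N-1$ formulas, there is
  an instance of characteristic $p$ at which none of them is normal.
\end{corollary}

\begin{proof}
  Apply Proposition~\ref{prop:stable} over $\K=\FF_p(\zeta)$ to the
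  polynomials $\rho_n(f_j)(\zeta)$, and then Lemma~\ref{lem:failure}.
\end{proof}

\subsection{The last formula}

By Proposition~\ref{prop:primepower}, no single characteristic requires
more than $N$ formulas.  To show that a universal list needs one more,
we exploit the fact that $\zeta$ and $1$ coincide in characteristic
$\ell$.  The tool is the reciprocity law for tame symbols; see
\cite{Kat86}, or \cite{Stacks} for the form stated here.

\begin{fact}[Reciprocity]
  \label{fact:tame}
  Let $C$ be a two-dimensional Noetherian local domain with fraction
  field $M$.  For each prime $\fr$ of height one, with residue field
  $\kappa(\fr)$, there is a tame symbol
  $\partial_\fr\colon M^\times\times M^\times\to\kappa(\fr)^\times$.  It
  is bimultiplicative, antisymmetric and compatible with isomorphisms,
  and $\partial_\fr(a,b)=a^{\ord_\fr(b)}\bmod\fr$ whenever $a$ is a unit
  at $\fr$.  For all $a,b\in M^\times$,
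  \[
    \sum_\fr\ord_{C/\fr}\bigl(\partial_\fr(a,b)\bigr)=0,
  \]
  where only finitely many terms are nonzero.
\end{fact}

\begin{proposition}[All characteristics]
  \label{prop:wild}
  No list of $N$ formulas is universal.
\end{proposition}

\begin{proof}
  Suppose that $f_1,\ldots,f_N$ is universal.  Let $\OO=\ZZ[\zeta]$ and
  $\pi=1-\zeta$, so that $\OO/(\pi)=\FF_\ell$.  Apply
  Proposition~\ref{prop:stable} over $\mathbb Q(\zeta)$ to the
  polynomials $\rho_n(f_j)(\zeta)$ with $j<N$.  Contracting to $\OO[X]$
  gives a stable prime $\fq\subset I$ of height $N-1$ that contains
  them.  Put
  \[
    s=\rho_n(f_N)(\zeta),\qquad t=\rho_n(f_N)(1).
  \]
  Then $s$ is semi-invariant, $t$ is invariant, and $s\equiv t\bmod\pi$.
  By Lemma~\ref{lem:failure}, a stable prime that contains $\fq$ but
  does not contain $I$ contains neither $s$ nor $t$.  In particular
  $s,t\notin\fq$.

  The prime $\fp=I+(\pi)$ is stable and has height $N+1$ in the regular
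  ring $\OO[X]$.  Hence $C=(\OO[X]/\fq)_\fp$ is a two-dimensional
  Noetherian local domain on which $\sigma$ acts.  The quotient
  $\phi=s/t$ is a nonzero semi-invariant element of its fraction field.
  For each prime $\fr$ of height one in $C$, set
  \[
    c(\fr)=\ord_{C/\fr}\bigl(\partial_\fr(\phi,\pi)\bigr).
  \]
  We compute $\sum_\fr c(\fr)$ modulo $\ell$.

  First, $\sigma$ fixes $\pi$ and multiplies $\phi$ by $\zeta^{-1}$,
  which is a unit of $C$.  It follows that $c(\sigma\fr)=c(\fr)$.  The
  primes that are not stable therefore contribute a multiple of $\ell$.

  Next, let $\fr\ne IC$ be stable.  Since $IC$ also has height one,
  $\fr$ does not contain it, so $s$ and $t$ are units at $\fr$.  If
  $\pi\notin\fr$, then $\ord_\fr(\pi)=0$.  If $\pi\in\fr$, then
  $\phi\equiv1\bmod\fr$.  In both cases $\partial_\fr(\phi,\pi)=1$, and
  $c(\fr)=0$.

  Finally, let $\fr=IC$.  Then $\pi$ is a unit at $\fr$.  The ring
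  $C/\fr$ is the localization of $\OO[X_0,\ldots,X_{n/\ell-1}]$ at
  $(\pi)$, a discrete valuation ring with uniformizer $\pi$.  Thus
  $c(\fr)=-\ord_\fr(\phi)$, which is prime to $\ell$ by
  Proposition~\ref{prop:stable}.

  The sum is therefore nonzero modulo $\ell$, contradicting
  Fact~\ref{fact:tame}.
\end{proof}

\section{Main theorem: optimal lists in every degree}
\label{sec:main}

Suppose that $n$ is not a prime power.  Starting from the list of
Proposition~\ref{prop:anydegree} and applying Theorem~\ref{thm:merge}
fewer than $n$ times, we obtain a universal list of length one.  If $n$
is a prime power, Proposition~\ref{prop:primepower} gives upper bounds
that are matched by Corollary~\ref{cor:tame} and
Proposition~\ref{prop:wild}.

\subsection{Cost of evaluation and final statement}

Our formulas may have very large degree, so we describe them by
straight-line programs that start from $1,X_0,\ldots,X_{n-1}$ and use
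$+$, $-$ and $\times$.  We keep all $n$ conjugates of every intermediate
result.  This multiplies the size of the whole program by $n$, and makes
each application of $\sigma$ free.

Each formula of Section~\ref{sec:lists} is built by $n^{O(1)}$
operations in free algebras of rank at most $n$, and so is $f\vee g$
once $f$ and $g$ are known.  These operations are sums, products,
substitutions $z\mapsto z^a$, norms, adjugates and characteristic
polynomials.  The polynomials used in Lemma~\ref{lem:gate} have degree
at most $n^2$.  Schoolbook multiplication in the tower of
Lemma~\ref{lem:towers} takes $r^{O(k)}=n^{O(1)}$ steps.  Norms,
adjugates and characteristic polynomials take $n^{O(1)}$ steps without
division, by Berkowitz's algorithm \cite{Ber84}.  The costs of
successive merges add, so the total size is polynomial.  We have proved
the following.

\begin{theorem}
  \label{thm:main}
  Let $n\ge2$.
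  \begin{enumerate}[label=\textup{(\roman*)},leftmargin=3em]
  \item If $n$ is not a prime power, then $\nu(n)=1$.  That is, there is
    $f\in\ZZ[X_0,\ldots,X_{n-1}]$ such that
    $f(\theta,\theta^q,\ldots,\theta^{q^{n-1}})$ is a normal element of
    $\Fq(\theta)/\Fq$ for every prime power $q$ and every $\theta$ of
    degree $n$ over $\Fq$.
  \item If $n$ is a power of a prime $\ell$, then $\nu(n)=\varphi(n)+1$.
    If only the instances of characteristic different from $\ell$ must
    be covered, or only those of one given characteristic $p\ne\ell$,
    then the least number of formulas is $\varphi(n)$.
  \end{enumerate}
  In each case, some optimal list is computed by a division-free
  straight-line program of size $n^{O(1)}$.
\end{theorem}

\subsection{Zero tests and other ground fields}

By a \emph{computation tree} for degree $n$ we mean a finite tree that
receives $\theta_0,\ldots,\theta_{n-1}$, may use integer constants and
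the operations $+,-,\times,\div,\sigma$, and branches on whether a
computed element is zero.  The same tree must serve all $q$, and it must
not divide by zero at any instance.

\begin{corollary}[Number of zero tests]
  \label{cor:tests}
  Among computation trees that output a normal element at every instance
  of degree $n$, the least possible worst-case number of zero tests is
  $\lceil\log_2(\varphi(n)+1)\rceil$ if $n$ is a prime power, and $0$
  otherwise.  It is attained by a tree of depth $n^{O(1)}$.
\end{corollary}

\begin{proof}
  If no instance meets more than $h$ tests, then at most $2^h$ leaves
  are reached.  By keeping track of numerators and denominators, we can
  write the output at such a leaf as $f/g$, where $f$ and $g$ are
  formulas and $g$ is nonzero at every instance reaching the leaf.  The
  formulas $f\prod_{i=1}^{n-1}\sigma^i(g)$ then form a universal list.
  Hence $2^h\ge\nu(n)$.

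  For the converse, only prime powers remain to be treated.  Take the
  list $f_0,\ldots,f_N$ of Proposition~\ref{prop:primepower}.  Since
  $N<n$, the powers $1,\theta,\ldots,\theta^N$ are linearly independent
  over $\Fq$.  So for $J\subseteq\{0,\ldots,N\}$, the element
  $\sum_{j\in J}\Delta(f_j)\theta^j$ is nonzero exactly when some $f_j$
  with $j\in J$ is normal.  Binary search finds a normal $f_j$ with
  $\lceil\log_2(N+1)\rceil$ tests.
\end{proof}

\begin{corollary}[Arbitrary cyclic extensions]
  \label{cor:fields}
  Let $\K(\theta)/\K$ be a cyclic Galois extension of degree $n$ of any
  field $\K$, and let $\sigma$ generate its Galois group.  Then every
  universal list contains a formula $f$ such that
  $f(\theta,\sigma(\theta),\ldots,\sigma^{n-1}(\theta))$ is normal over
  $\K$.
\end{corollary}

\begin{proof}
  Otherwise the trace Gram determinants $\Delta(f)$ of all the formulas
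  in the list vanish at $(\theta,\ldots,\sigma^{n-1}(\theta))$.  Apply
  Lemma~\ref{lem:special} to the subring generated by the conjugates of
  $\theta$.  It gives an instance over a finite field at which all these
  determinants vanish, contradicting universality.
\end{proof}

\end{document}
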